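# Sharp Bayesian Optimality of In-Context Learning with Two Selective State Space Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a selective state space model (SSM) of fixed size can follow the Bayes-optimal predictor when its context comes from an unknown linear Gaussian state space model. Zhang and Xing (2026) assert that a meta-trained selective layer comes within order $k^{-1/2}$ of this predictor after $k$ observations. We prove that two selective layers with $n$ state coordinates and a trained nonlinear readout come within $O(e^{-cn}/k)$. The bound holds in every $L^p$ with $p<\infty$, at every context length, and for every prior on a compact set of stable minimal systems. The excess Bayes risk is therefore $O(e^{-2cn}k^{-2})$, and its sum over an infinite horizon is finite. The exponent of $k$ is optimal: on a scalar task family, no fixed recurrent model with piecewise smooth updates has excess risk $o(k^{-2})$. The depth is also optimal. On the same family a single selective layer is inconsistent with any readout, so the earlier assertion fails for a fixed one-layer model.

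## 1 Introduction

A sequence model that learns in context must identify its task while it predicts. For Transformers, this is often explained as gradient descent carried out in the forward pass [3]. Another explanation is that training on next-token prediction produces an approximation to Bayesian inference [4].

Selective SSMs such as Mamba [2] put the Bayesian explanation to a hard test, because they compress the whole context into a state of fixed size. Zhang and Xing [1] consider tasks generated by linear Gaussian state space models (LG-SSMs). Their Theorem 1 states that a meta-trained selective SSM converges to the posterior predictive mean $f_k^*$, and that the difference, multiplied by $\sqrt k$, has a Gaussian limit.

That statement leaves the main questions unsettled. Its argument assumes that the model class can approximate $f_k^*$, and gives no bound on the state size. Moreover, $k^{-1/2}$ is already the order of the error caused by not knowing the task. A nonzero limit at this scale would mean a loss of statistical efficiency. How small can the difference be, and which architecture makes it that small?

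We make three contributions.

First, we show that two selective layers can approximate the Kalman filters and likelihoods of all plausible tasks simultaneously, using a state whose size does not depend on the context length (Lemma 1).

Second, we prove that the meta-trained model is within $O(e^{-cn}/k)$ of $f_k^*$ (Theorem 1). All four system matrices are unknown, their dimensions are arbitrary, and the prior need not have a density. At fixed state size, polynomially many training tasks in $k$ suffice (Corollary 1).

Third, we prove that neither the exponent nor the depth can be improved (Theorem 2). The table gives the resulting worst-case picture for a fixed, sufficiently large state.

| Model | Best order of the excess Bayes risk |
|---|---|
| One selective layer, any readout | $1$ |
| Two selective layers, any readout | $k^{-2}$ |
| Any piecewise smooth recurrence, any readout | $k^{-2}$ |

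## 2 Related Work

The results draw on in-context learning theory, adaptive filtering, and the study of Bayesian inference under memory limits.

### 2.1 In-Context Learning of Dynamical Systems

Our task model and selective layer are those of [1], whose representation lemma concerns a known system. Bondaschi et al. [5] show that Mamba can represent Laplace smoothing for observed Markov chains. Cole et al. [6] prove approximation bounds and a depth separation for linear Transformers learning linear dynamical systems. Tang et al. [7] study selective SSMs trained to filter unknown systems, and bound their risk relative to the best SSM in the class. Arda et al. [8] compare attention and SSMs by cumulative Bayes regret in variants of linear regression. We bound the gap to the Bayes predictor when both the latent state and the dynamics are unknown.

### 2.2 Adaptive Filtering

Tsiamis and Pappas [9] obtain polylogarithmic regret against the Kalman filter with growing memory. Recursive predictors that are efficient to first order are classical [10]. Kutoyants [11] constructs one for a scalar hidden autoregression by correcting a preliminary moment estimator. We borrow the use of such a pilot estimator, which goes back to Le Cam's one-step method. Our coordinates come from the Ho–Kalman realization [13].

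The closest rate we know of is due to Gerencsér [12]. Under regularity conditions, he shows that recursive and off-line estimators of ARMA parameters differ by order $(\log k)/k$. That result compares two point estimators. Theorem 1 approximates the Bayes predictor of an arbitrary prior, has no logarithm, and has a constant that decays exponentially in the state size. Each of its layers is also affine in its own state.

### 2.3 Bayesian Inference with Limited Memory

Huggins et al. [14] store a polynomial approximation of the log-likelihood as an approximate sufficient statistic for generalized linear models. We use this idea with a moving expansion point and dependent data. Lee et al. [15] prove an online Bernstein–von Mises theorem, and Ohn [16] studies fast predictive rates for approximate posteriors.

Dimension obstructions to exact sufficiency are classical [17]. Jenkinson Alvarez [18] gives a recent version for recurrent states. Zubić et al. [19] prove finite-precision limits for SSMs whose layers are affine in the state. Our lower bounds also use dimension counting and this affine structure. They yield rates of prediction error and allow exact real arithmetic.

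## 3 Problem Formulation and Preliminaries

A task $\theta=(A,C,Q,R)$ generates the stationary process
$$z_t=Az_{t-1}+w_t,\qquad x_t=Cz_t+v_t,$$
where $z_t\in\mathbb R^d$, $x_t\in\mathbb R^m$, and the noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are independent. Throughout, $\Theta$ is a compact set of tasks for which $A$ has spectral radius below one, $Q\succeq0$ and $R\succ0$.

The true task $\theta_0$ is drawn from a prior $\pi$ on $\Theta$. Given the context $\mathcal C_k=(x_1,\dots,x_k)$, a predictor $f$ has risk $R_k(f)=\mathbb E\|f(\mathcal C_k)-x_{k+1}\|^2$. The minimizer is $f_k^*=\mathbb E[x_{k+1}\mid\mathcal C_k]$, and the **excess Bayes risk** is
$$\Delta_k(f)=R_k(f)-R_k(f_k^*)=\mathbb E\|f-f_k^*\|^2 .$$

Let $\Gamma_j=\mathbb E_\theta[x_{t+j}x_t^\top]$ and $G=\mathbb E_\theta[z_{t+1}x_t^\top]$, so that $\Gamma_j=CA^{j-1}G$ for $j\ge1$. A task is **minimal** if $(A,C)$ is observable and $(A,G)$ is controllable. Equivalently, the $d$-th singular value $\sigma(\theta)$ of the Hankel matrix $[\Gamma_{i+j-1}]_{i,j=1}^d$ is positive. This condition takes the place of the observability and controllability hypothesis in [1].

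Lebesgue-almost every task is minimal. Indeed, the Hankel minors are rational in $\theta$, and a minimal task exists: take $A$ diagonal with distinct nonzero entries, $Q=I$, and a row of ones in $C$.

### 3.1 Model Architectures

**Selective SSM.** A selective layer with input $u_t$ starts from a fixed state and computes
$$h_t=\overline A(u_t)h_{t-1}+\overline B(u_t)u_t .$$
We call $\overline A$ and $\overline B$ its gates. The first layer receives $x_t$, and the second receives the current state of the first. The stack of layers is the *backbone*, and $n$ is its total state dimension.

The prediction is a Borel function of the final state and input, called the *readout*. A readout is *linear* if it has the form $\overline C(x_k)h_k+\overline D(x_k)$. The model in [1] has one layer and a linear readout.

**General recurrence.** A map between Euclidean spaces is *piecewise smooth* if its domain is a countable union of closed sets, on each of which it agrees with a globally defined $C^1$ map. This class is closed under sums, products and composition. It contains all finite networks with ReLU, SiLU, sigmoid or threshold activations.

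A *recurrent model* updates $h_t\in\mathbb R^n$ by a piecewise smooth function of $(h_{t-1},x_t)$, which may depend on $t$. Selective backbones of any depth with piecewise smooth gates are examples.

### 3.2 Meta-Training Objective

As in [1], meta-training minimizes the squared prediction error over $N$ independent tasks, and the main theorem concerns the global optimum at $N=\infty$. The state of our backbone contains $k$ and $x_k$. Its optimal readout is therefore
$$\hat f_k=\mathbb E[x_{k+1}\mid h_k]=\mathbb E[f_k^*\mid h_k],$$
and a single readout serves all context lengths. Training the gates as well, over any class that contains this model, can only reduce $\Delta_k$.

### 3.3 Notation

Put $\gamma(\theta)=(\Gamma_0,\dots,\Gamma_{2d})$. Its empirical version $\hat\gamma_t$ has entries $t^{-1}\sum_{l\le t}x_lx_{l-j}^\top$. In quantities computed from the context, $x_t=0$ for $t\le0$.

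Fix $\tau>0$ and let $\Theta_\tau=\{\theta\in\Theta:\sigma(\theta)\ge\tau\}$. Lipschitz constants refer to the pseudometric $\operatorname{dist}(\theta,\theta')=\|\gamma(\theta)-\gamma(\theta')\|$. For $B\subset\Theta_\tau$, define the submultiplicative norms
$$\|g\|_B=\sup_B\|g\|+\operatorname{Lip}_B(g),\qquad \|g\|_*=\|g\|_{\Theta_\tau}.$$
Suprema over the empty set are zero.

The symbol $\lesssim$ hides constants that depend only on $\Theta$ and $\tau$. We write $X=\mathcal O(a)$ if $\|X\|_{L^p}\le\kappa_pa$ for every finite $p$, with $\kappa_p$ depending only on $p,\Theta,\tau$. Such bounds can be summed and multiplied, by the Minkowski and Hölder inequalities.

## 4 Main Theoretical Results

We first describe what the backbone stores. We then turn this into a bound on the distance to the Bayes predictor, and finally prove the matching lower bounds.

### 4.1 Selective SSMs as Filters for Unknown Systems

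**Lemma 1 (Adaptive Filter Representation).** *There are $\rho=\rho(\Theta)\in(0,1)$ and $c_0=c_0(d,m)$ with the following properties.*

*(i) The steady-state Kalman predictor of each minimal task can be written as $Hs_t$, where*
$$s_t=Fs_{t-1}+Kx_t,\qquad s_0=0,\qquad \|F\|\le\rho .$$
*The matrices $F,K,H$ and the innovation covariance $S$ are Lipschitz on every $\Theta_\tau$.*

*(ii) For each integer $L\ge2d$ there are approximations $\tilde s_t(\theta)$, with $\tilde s_0=0$, and a two-layer backbone with $C^\infty$ gates and at most $c_0L$ states. Its state $h_k$ determines $k$, $x_k$, $\hat\gamma_k$, the observations $x_1,\dots,x_{k\wedge L}$, and the functions*
$$\theta\mapsto\tilde s_k(\theta),\qquad \theta\mapsto\sum_{t\le k}(x_t-H\tilde s_{t-1})^\top S^{-1}(x_t-H\tilde s_{t-1}).$$
*The backbone depends only on $\Theta$ and $L$.*

*(iii) Let $\delta=\rho^{L/2}$ and $r\in(0,\infty]$. Put $B=\{\theta\in\Theta_\tau:\|\gamma(\theta)-\hat\gamma_k\|\le r\}$ and $a_t=\min(1,r+t^{-1/2})$. For $1\le t\le k$,*
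$$\sup_B\|s_t-\tilde s_t\|=\mathcal O(\delta a_t^4),\qquad \|s_t-\tilde s_t\|_B=\mathcal O(\delta a_t^3),\qquad \|s_t\|_*+\|\tilde s_t\|_*=\mathcal O(1).$$

*Proof sketch.* The first layer keeps the most recent observations and the empirical covariances. These give a pilot estimate $\overline F_t$ of $F$. The second layer expands the older part of the filter around the moving pilot, with an error of fourth order in $F-\overline F_t$. The expansion is a polynomial in the unknown $(F,K)$. Its coefficients and their pairwise products obey selective linear recurrences. Appendix A.1 gives the full proof.

Since $\sum_t t^{-3/2}$ converges, the errors caused by the early, inaccurate pilots have a bounded total effect on the log-likelihood near the true task.

### 4.2 Theorem 1: Sharp Optimality of Meta-Trained Selective SSMs

**Theorem 1 (Sharp Optimality).** *There are $n_0=n_0(d,m)$ and $c=c(\Theta)>0$ such that, for every $n\ge n_0$, one two-layer backbone with $C^\infty$ gates and at most $n$ states satisfies the following for every prior $\pi$ on $\Theta$.*

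*(a) If every task in $\Theta$ is minimal, then for all $k\ge1$ and $1\le p<\infty$,*
$$\|\hat f_k-f_k^*\|_{L^p}\le\frac{\kappa_p\,e^{-cn}}{k},$$
*where $\kappa_p$ depends only on $p$ and $\Theta$. In particular,*
$$\Delta_k(\hat f_k)\le\frac{\kappa_2^2e^{-2cn}}{k^2},\qquad \sum_{k\ge1}\Delta_k(\hat f_k)\le2\kappa_2^2e^{-2cn}.$$

*(b) Suppose only that $\pi$-almost every task is minimal, as holds whenever $\pi$ has a Lebesgue density. Then for $\pi$-almost every task and every $\epsilon>0$,*
$$k^{1-\epsilon}\,\|\hat f_k-f_k^*\|\to0\quad\text{almost surely}.$$

*Proof intuition.* Lemma 1 gives an approximate log-likelihood whose error has a small Lipschitz constant near the true task. To first order, this error shifts the prediction by its posterior covariance with the Kalman prediction. That covariance is bounded by the two Lipschitz constants times the posterior variance of $\gamma(\theta)$. The variance is $\mathcal O(1/k)$ for every prior, because $\hat\gamma_k$ already estimates $\gamma(\theta_0)$ that well. Appendix A.2 gives the full proof.

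Part (b) shows that $\sqrt k(\hat f_k-f_k^*)\to0$, which is what efficiency requires. Let $\mu_k(\theta_0)$ be the prediction of an oracle that knows the task. Any limit law of $\sqrt k(f_k^*-\mu_k(\theta_0))$ is then also a limit law of $\sqrt k(\hat f_k-\mu_k(\theta_0))$. Under (a), the mean squared distance to the oracle is within $O(k^{-2})$ of the smallest possible value.

The risk bound persists with finitely many training tasks.

**Corollary 1 (Finite Meta-Training).** *In the setting of Theorem 1(a), there is $\kappa=\kappa(\Theta)$ with the following property. For each $k$ there is a class of readouts, independent of $\pi$, with $M\le\kappa(ke^n)^\kappa$ trainable weights. Given one sequence of length $k+1$ from each of $N$ independent tasks, any measurable choice $\hat f$ that minimizes the empirical risk over this class to within $1/N$ satisfies*
$$\mathbb E\,\Delta_k(\hat f)\le\kappa\Big(\frac{e^{-2cn}}{k^2}+\sqrt{M/N}\Big).$$

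### 4.3 Theorem 2: Depth Separation and Optimality of the Rate

**Task family with unknown noise levels.** Let $d=m=1$, draw $\beta$ uniformly from $I=[1/8,1/4]$, and set
$$A=\tfrac12,\qquad C=1,\qquad Q=(1-\beta/2)(1-2\beta),\qquad R=2\beta .$$
These tasks are minimal, and they are uniformly observable and controllable. The parameter $\beta$ is the pole of the Kalman filter.

**Theorem 2 (Lower Bounds).** *For this prior, the following hold.*

*(a) There is an absolute constant $\kappa$ such that, for all $n\ge1$ and $k\ge n+3$, every one-layer model $f$ with $n$ states, Borel gates and a linear readout satisfies*
$$\Delta_k(f)^{1/2}\ge e^{-\kappa n}-\kappa k^{-1/2}.$$

*(b) For every one-layer backbone with piecewise smooth gates and every sequence of readouts, the predictions $f_k$ satisfy*
$$\liminf_{k\to\infty}\mathbb E\min\{1,|f_k-f_k^*|\}>0 .$$

*(c) For every recurrent model and every sequence of readouts,*
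$$\liminf_{k\to\infty}\mathbb E\min\{1,k|f_k-f_k^*|\}>0,\qquad\text{and hence}\qquad\liminf_{k\to\infty}k^2\Delta_k(f_k)>0 .$$

*Proof strategy.* In one layer, a block of observations acts through an affine map with $n^2+n$ coefficients. These coefficients do not depend on what was learned before the block. A longer final block therefore loses information that the filter needs, and the loss costs a constant.

A general recurrence can adapt to what it has learned, but it cannot retain its first $n+1$ observations. We construct two openings that lead to the same state and whose Bayes predictions, $k$ steps later, differ by order $1/k$. Appendix A.3 gives the full proof.

Part (b) contradicts the consistency claim of [1] for any fixed one-layer model. Part (a) also covers models retrained at each context length: the architecture of [1] needs $n=\Omega(\log k)$ even to reach $\Delta_k=O(1/k)$. Part (c) shows that the exponent in Theorem 1 is exact.

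## 5 Discussion and Future Work

### 5.1 Broader Implications

Selection helps in this problem because the gates of the second layer can see an estimate of the task. Gates that see only the current observation cannot tune the filter well enough for consistency. Once the gates see such an estimate, further depth and fully nonlinear recurrence cannot improve the worst-case exponent. The construction also separates the roles of the components: the backbone accumulates evidence without reference to the prior, and the readout supplies the prior.

### 5.2 Limitations and Future Directions

The results are theoretical, and we report no experiments. As in [1], we assume expressive gates and global optimization. Our construction uses dense transition matrices and exact arithmetic, so it does not settle the case of Mamba's diagonal gates. We have not proved that the factor $e^{-cn}$ is optimal. Theorem 2(b) and (c) keep the recurrence fixed as $k$ grows. Priors that give positive mass to non-minimal systems, and systems with unit roots, remain open.

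### 5.3 Concluding Remarks

For in-context prediction of stable minimal linear Gaussian systems, the worst-case cost of a fixed recurrent state is an excess Bayes risk of order $k^{-2}$. Two selective layers attain this order, and one layer does not converge.

## References

1. D. Zhang and J. Xing. Bayesian optimality of in-context learning with selective state spaces. arXiv:2602.17744, 2026.
2. A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. COLM, 2024.
3. J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
4. S. M. Xie, A. Raghunathan, P. Liang and T. Ma. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.
5. M. Bondaschi et al. From Markov to Laplace: How Mamba in-context learns Markov chains. Preprint, 2025.
6. F. Cole et al. In-context learning of linear dynamical systems with Transformers: Approximation bounds and depth-separation. Preprint, 2025.
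7. A. Tang, M. E. Ildiz, B. Kurt, S. Oymak and N. Ozay. On the generalization properties of selective state-space models for filtering tasks for unknown systems. arXiv:2604.23818, 2026.
8. E. Arda, S. Cayci and A. Eryilmaz. A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341, 2026.
9. A. Tsiamis and G. Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141, 2020.
10. T. L. Lai and Z. Ying. Recursive identification and adaptive prediction in linear stochastic systems. *SIAM J. Control Optim.* 29, 1991.
11. Yu. A. Kutoyants. Hidden AR process and adaptive Kalman filter. arXiv:2304.09531, 2023.
12. L. Gerencsér. Strong approximation of the recursive prediction error estimator of the parameters of an ARMA process. *Systems & Control Letters* 21, 1993.
13. B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14, 1966.
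14. J. Huggins, R. Adams and T. Broderick. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS, 2017.
15. J. Lee, J. Choi and M. Chae. Online Bernstein–von Mises theorem. arXiv:2504.05661, 2025.
16. I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.
17. E. W. Barankin and M. Katz. Sufficient statistics of minimal dimension. *Sankhyā* 21, 1959.
18. R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.
19. N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.
20. B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.
21. G. W. Stewart. On the perturbation of pseudo-inverses, projections and linear least squares problems. *SIAM Review* 19, 1977.
22. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
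23. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A.1: Complete Proof of Lemma 1 (Adaptive Filter Representation)

### Setup

Let $(x_t^\circ)_{t\in\mathbb Z}$ be the two-sided stationary process, so that $x_t^\circ=x_t$ for $t\ge1$. We use the following standard facts [20]. The estimate $\hat z_t=\mathbb E_\theta[z_t\mid x_l^\circ,\ l<t]$ satisfies
$$\hat z_{t+1}=A\hat z_t+K_\infty e_t,\qquad e_t=x_t^\circ-C\hat z_t .$$
Each innovation $e_t\sim\mathcal N(0,S)$ is independent of the earlier observations, and $S\succeq R$. The gain $K_\infty$ comes from the unique stabilizing solution of the Riccati equation, so $A-K_\infty C$ is stable. The gain is continuous in $\theta$ by the implicit function theorem. Thus
$$C\hat z_t=\sum_{j\ge1}\Phi_jx^\circ_{t-j},\qquad \Phi_j=C(A-K_\infty C)^{j-1}K_\infty .$$

Choose $0<\rho_0<\rho<1$ with $\rho_0$ larger than the spectral radii of $A$ and $A-K_\infty C$ throughout $\Theta$. By compactness and Cauchy's formula, the $j$-th powers of these matrices have norm $\lesssim\rho_0^j$.

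### Step 1: Lipschitz coordinates

*Claim.* Suppose $X_j=\mathsf c\,\mathsf a^{j-1}\mathsf b$, where $(\mathsf a,\mathsf b,\mathsf c)$ is continuous on $\Theta_\tau$, observable and controllable of order $d$, and $\|\mathsf a^j\|\lesssim\rho_0^j$. If $X_1,\dots,X_{2d}$ are Lipschitz, then there are Lipschitz matrices $\hat{\mathsf a},\hat{\mathsf b},\hat{\mathsf c}$ with
$$X_j=\hat{\mathsf c}\,\hat{\mathsf a}^{j-1}\hat{\mathsf b},\qquad\|\hat{\mathsf a}^j\|_*\lesssim(j+1)\rho_0^j .$$

To prove this, let $\mathsf O$ and $\mathsf C$ be the observability and controllability matrices. For $1\le i,j\le d$, form
$$\mathcal H=[X_{i+j-1}]=\mathsf O\mathsf C,\qquad\mathcal H'=[X_{i+j}]=\mathsf O\mathsf a\mathsf C .$$
By compactness, $\mathsf O$, $\mathsf O^+$ and $\mathcal H^+$ are bounded. The inequality $\|X^+-Y^+\|\le3\max(\|X^+\|,\|Y^+\|)^2\|X-Y\|$ from [21] shows that $\mathcal H^+$ is Lipschitz.

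Take $\hat{\mathsf a}=\mathcal H'\mathcal H^+=\mathsf O\mathsf a\mathsf O^+$ and $\hat{\mathsf c}=(I_m,0,\dots,0)$, and let $\hat{\mathsf b}=\mathsf O\mathsf b$ be the first block column of $\mathcal H$. These matrices are Lipschitz and realize $X_j$. Since $\hat{\mathsf a}^j=\mathsf O\mathsf a^j\mathsf O^+$ for $j\ge1$, we have $\|\hat{\mathsf a}^j\|\lesssim\rho_0^j$. Telescoping a difference of powers gives the Lipschitz bound and proves the claim.

Applying the claim to $\Gamma_j$ gives $\sum_j\|\Gamma_j\|_*\lesssim1$. Hence the covariance operator $\mathsf T$ of $(x^\circ_{-1},x^\circ_{-2},\dots)$ on $\ell^2$ is Lipschitz in operator norm. Also $\mathsf T\succeq\lambda_{\min}(R)I$. With $\mathsf g=(\Gamma_1,\Gamma_2,\dots)$, the normal equations give
$$(\Phi_1,\Phi_2,\dots)=\mathsf g\mathsf T^{-1},\qquad S=\Gamma_0-\mathsf g\mathsf T^{-1}\mathsf g^\top .$$
So each $\Phi_j$ is Lipschitz, as are $S$ and $S^{-1}$.

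The vector $\hat z_{t+1}$ lies in the controllable subspace of $(A,K_\infty)$. This $A$-invariant subspace therefore contains the range of $G=\mathbb E_\theta[\hat z_{t+1}x_t^\top]$, and by minimality it is $\mathbb R^d$. Subtracting $K_\infty C$ from $A$ preserves controllability through $K_\infty$ and observability through $C$. The claim thus applies to $\Phi_j$.

For the resulting realization, put
$$Z=\sum_{j\ge0}\rho^{-2j}(\hat{\mathsf a}^j)^\top\hat{\mathsf a}^j .$$
This matrix is Lipschitz, and it satisfies $Z\succeq I$ and $\hat{\mathsf a}^\top Z\hat{\mathsf a}=\rho^2(Z-I)$. Therefore
$$F=Z^{1/2}\hat{\mathsf a}Z^{-1/2},\qquad K=Z^{1/2}\hat{\mathsf b},\qquad H=\hat{\mathsf c}Z^{-1/2}$$
are Lipschitz, with $\|F\|\le\rho$ and $\Phi_j=HF^{j-1}K$. The formulas do not involve $\tau$. This proves (i). Telescoping also gives
$$\|F^j\|_*\lesssim(j+1)\rho^j,\qquad\sum_{j\ge L}\|F^j\|_*\lesssim\delta,\qquad\|s_t\|_*=\mathcal O(1).\tag{1}$$

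We record one more consequence. For $\theta,\theta'\in\Theta_\tau$, let $p,p'$ be the densities of $\mathcal C_k$, with covariance matrices $\Sigma,\Sigma'$. Their symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\big[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big]\lesssim k\operatorname{dist}(\theta,\theta')^2 .$$
Hence
$$\tfrac12\|p-p'\|_1\le\|\sqrt p-\sqrt{p'}\|_2\lesssim\sqrt k\,\operatorname{dist}(\theta,\theta').\tag{2}$$

### Step 2: The pilot estimate

Given $\theta_0$, each entry of $\hat\gamma_t$ has bias $\lesssim1/t$. Its variance is $\lesssim1/t$, by Isserlis' formula and $\|\Gamma_j\|\lesssim\rho_0^{|j|}$. A polynomial $X$ of degree two in Gaussian variables satisfies $\|X\|_{L^p}\le(p-1)\|X\|_{L^2}$ for $p\ge2$ [22, Theorem 5.10]. Thus, with no minimality assumption,
$$\hat\gamma_t-\gamma(\theta_0)=\mathcal O(t^{-1/2}).\tag{3}$$

Set $F=0$ on non-minimal tasks. Let $\vartheta(g)$ be a Borel choice of minimizer of $\|\gamma(\theta)-g\|$ over $\Theta$, and put $\Psi(g)=F(\vartheta(g))$. For $\theta\in\Theta_\tau$,
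$$\|\Psi(g)-F(\theta)\|\lesssim\operatorname{dist}(\vartheta(g),\theta)\le2\|g-\gamma(\theta)\| .$$
If $\vartheta(g)\in\Theta_{\tau/2}$, the first inequality follows from (i). Otherwise the distance is $\gtrsim\tau$, because $\sigma$ is Lipschitz in $\gamma$, and the left side is at most $2$.

With $\varphi$ the standard Gaussian density, define
$$\overline F_t=\int\Psi(\hat\gamma_t+g/t)\,\varphi(g)\,dg .$$
This is a $C^\infty$ function of $(t,\hat\gamma_t)$ for $t>0$, and $\|\overline F_t\|\le\rho$. On $B$ we have both $\|F-\overline F_t\|\le2$ and
$$\|F-\overline F_t\|\lesssim r+\|\hat\gamma_k-\hat\gamma_t\|+1/t .$$
By (3),
$$\sup_B\|F-\overline F_t\|=\mathcal O(a_t)\qquad(1\le t\le k).\tag{4}$$

### Step 3: Polynomial filters

Put $y_t=s_{t-L}$, with $s_t=0$ for $t\le0$. Then
$$s_t=\sum_{j=0}^{L-1}F^jKx_{t-j}+F^Ly_t,\qquad y_t=Fy_{t-1}+Kx_{t-L}.$$
Set $y^{(0)}_t=0$. For $i=1,\dots,4$, define $y_0^{(i)}=0$ and
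$$y^{(i)}_t=\overline F_ty^{(i)}_{t-1}+(F-\overline F_t)y^{(i-1)}_{t-1}+Kx_{t-L}.\tag{5}$$
Our approximation is
$$\tilde s_t=\sum_{j=0}^{L-1}F^jKx_{t-j}+F^Ly_t^{(4)} .$$

The errors $E^{(i)}_t=y_t-y^{(i)}_t$ satisfy
$$E^{(i)}_t=\sum_{l=1}^t\overline F_t\cdots\overline F_{l+1}\,(F-\overline F_l)\,E^{(i-1)}_{l-1}.$$
The product of pilots does not depend on $\theta$ and has norm at most $\rho^{t-l}$. For $1\le l\le t$ we have $a_l\le a_t(1+t-l)^{1/2}$. Hence $\sum_{l\le t}\rho^{t-l}a_l^i\lesssim a_t^i$ for $0\le i\le4$.

Start from $\|E^{(0)}_t\|_*=\mathcal O(1)$. Induction on $i$, using (4), gives
$$\sup_B\|E^{(i)}_t\|=\mathcal O(a_t^i),\qquad\operatorname{Lip}_B(E^{(i)}_t)=\mathcal O(a_t^{i-1})\qquad(1\le i\le4).$$
For the second estimate, the induction uses the product rule
$$\operatorname{Lip}_B\big((F-\overline F_l)E\big)\le\operatorname{Lip}_B(F)\sup_B\|E\|+\sup_B\|F-\overline F_l\|\operatorname{Lip}_B(E).$$
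Since $s_t-\tilde s_t=F^LE^{(4)}_t$, the first two bounds in (iii) follow from (1). The third follows from (1) and the case $r=\infty$.

### Step 4: The two layers

The first layer stores:

- the constant $1$ and the counter $t$;
- the buffer $(x_t,\dots,x_{t-L})$;
- the sums $T_{j,t}=\sum_{l\le t}x_lx_{l-j}^\top$ for $0\le j\le L$;
- the flags $\mathbf 1\{t=j-1\}$ and the values $x_j\mathbf 1\{t\ge j\}$ for $1\le j\le L$.

The buffer and the flags are shift registers. The increment of $T_{j,t}$ is $x_t$ times an entry of the old buffer when $j\ge1$, and $x_tx_t^\top$ times the constant coordinate when $j=0$. The increment of $x_j\mathbf 1\{t\ge j\}$ is $x_t$ times an old flag. So every update is linear in the old state, with coefficients polynomial in $x_t$.

Now treat the entries of $(F,K)$ as indeterminates. By (5), $y^{(i)}_t$ is a polynomial in them of degree at most $i$. Let $\omega_t$ list the constant $1$ and the coefficients of $y_t^{(1)},\dots,y_t^{(4)}$. Its dimension depends only on $d$ and $m$. Equation (5) takes the form $\omega_t=U_t\omega_{t-1}$, where $U_t$ is affine in $(\overline F_t,x_{t-L})$.

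The matrix $U_t$ is a smooth function of the first layer's current state. To define it on all inputs, replace the counter by a smooth positive function of it that equals the identity on $[1,\infty)$.

The second layer stores a copy of its input, together with
$$\omega_t,\qquad\omega_t\omega_t^\top,\qquad\sum_{l=1}^t\omega_{l-1}\omega_{l-1}^\top,\qquad\sum_{l=1}^tx_{l-j}\omega_{l-1}^\top\quad(0\le j\le L).$$
Because $\omega_t\omega_t^\top=U_t(\omega_{t-1}\omega_{t-1}^\top)U_t^\top$, this is a selective layer with smooth gates. The two layers have at most $c_0(d,m)L$ coordinates in total.

The buffer and $\omega_k$ determine $\tilde s_k(\cdot)$. The residual $x_t-H\tilde s_{t-1}$ is a linear function of $(x_t,\dots,x_{t-L},\omega_{t-1})$ whose coefficients depend only on $\theta$. It remains to recover the sum over $t\le k$ of the outer products of this vector. The blocks involving $\omega$ are stored. For $0\le i\le j\le L$, the remaining blocks are
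$$\sum_{t\le k}x_{t-i}x_{t-j}^\top=T_{j-i,k}-\sum_{l=k-i+1}^kx_lx_{l-j+i}^\top ,$$
and the last sum uses only the buffer. This proves (ii). ∎

## Appendix A.2: Complete Proof of Theorem 1 (Sharp Optimality) and Corollary 1

Take $n_0=\lceil2dc_0\rceil$ and $L=\lfloor n/c_0\rfloor$, and use the backbone of Lemma 1. Then $\delta^{1/2}\le e^{-cn}$ with $c=\log(1/\rho)/(8c_0)$.

### Stage 1: The exact posterior

Put $\varepsilon_t=x_t-Hs_{t-1}$ and $W_t=HF^{t-1}$. Under the task $\theta$,
$$\varepsilon_t=e_t+W_t\zeta,\qquad\zeta=\sum_{j\ge0}F^jKx^\circ_{-j}.$$
The vector $\zeta$ is independent of $e_1,e_2,\dots$ and is centered Gaussian with covariance
$$V=\sum_{i,j\ge0}F^iK\Gamma_{j-i}K^\top(F^j)^\top .$$
Define
$$J_k=\sum_{t\le k}W_t^\top S^{-1}W_t,\qquad b_k=\sum_{t\le k}W_t^\top S^{-1}\varepsilon_t,\qquad P_k=(I+VJ_k)^{-1}V .$$

The map from $\mathcal C_k$ to $(\varepsilon_1,\dots,\varepsilon_k)$ is triangular with determinant one. Integrating out $\zeta$ gives the log-likelihood $\ell_k$ and the oracle prediction $\mu_k=\mathbb E_\theta[x_{k+1}\mid\mathcal C_k]$:
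$$\ell_k(\theta)=\ell_k^0(\theta)-\frac12\sum_{t\le k}\varepsilon_t^\top S^{-1}\varepsilon_t+\frac12b_k^\top P_kb_k,\qquad\mu_k(\theta)=Hs_k+W_{k+1}P_kb_k.\tag{6}$$
Here $\ell_k^0=-\frac k2\log\det S-\frac12\log\det(I+VJ_k)$, up to a constant, and it does not depend on the data.

By (1), $\|V\|_*$ and $\|J_k\|_*$ are bounded. Since $\det(I+VJ_k)\ge1$, Cramer's rule gives $\|P_k\|_*\lesssim1$. Using (1) again,
$$\|\varepsilon_t\|_*+\|b_k\|_*+\|\mu_k\|_*=\mathcal O(1),\qquad\|b_k-b_{k\wedge L}\|_*=\mathcal O(\delta).\tag{7}$$
Formula (6) holds for any stable realization of the predictor. Using $(A-K_\infty C,K_\infty,C)$ shows that $\sup_\Theta\|\mu_k\|=\mathcal O(1)$, with non-minimal tasks included.

Let $\Pi$ be the posterior given $\mathcal C_k$, and write $\Pi(g)=\int g\,d\Pi$. Then $f_k^*=\Pi(\mu_k)$. Put $D(\theta)=\|\gamma(\theta)-\hat\gamma_k\|$. Since $\Pi(D^q)=\mathbb E[D(\theta_0)^q\mid\mathcal C_k]$, Jensen's inequality and (3) give, for each fixed $q\ge1$,
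$$\Pi(D^q)=\mathcal O(k^{-q/2}).\tag{8}$$

### Stage 2: An explicit readout

Choose $r=\delta^{-1/8}k^{-1/3}$, and let $B=\{\theta\in\Theta_\tau:D(\theta)\le r\}$. Define $\tilde\ell_k$ and $\tilde\mu_k$ from (6) by three substitutions: $x_t-H\tilde s_{t-1}$ for $\varepsilon_t$ in the sum of squares, $\tilde s_k$ for $s_k$, and $b_{k\wedge L}$ for $b_k$.

The vector $b_{k\wedge L}$ depends only on $\theta$ and $x_1,\dots,x_{k\wedge L}$. By Lemma 1(ii),
$$\tilde f_k=\frac{\int_B\tilde\mu_k\,e^{\tilde\ell_k}\,d\pi}{\int_Be^{\tilde\ell_k}\,d\pi}\tag{9}$$
is therefore a function of $h_k$. We set it to zero when $\pi(B)=0$. In all cases, $\|\tilde f_k\|\le\sup_{\Theta_\tau}\|\tilde\mu_k\|=\mathcal O(1)$.

Let $g=\tilde\ell_k-\ell_k$ and $\Lambda=\operatorname{Lip}_B(g)$. Factor each difference of squares in $g$, and apply Lemma 1(iii) and (7). Since $\sum_{t\le k}a_t^3\lesssim1+kr^3\lesssim\delta^{-3/8}$, we obtain
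$$\Lambda=\mathcal O\Big(\delta+\delta\sum_{t\le k}a_t^3\Big)=\mathcal O(\delta^{5/8}).\tag{10}$$
Since $a_k\le2r$, we also have
$$\sup_B\|\tilde\mu_k-\mu_k\|=\mathcal O(\delta r^4+\delta\rho^k)=\mathcal O(\delta^{1/2}/k).\tag{11}$$

### Stage 3: Comparison with the Bayes predictor

Define the events
$$\mathcal A_k=\big\{\text{every }\theta\in\Theta\text{ with }D(\theta)\le r\text{ lies in }\Theta_\tau\big\},\qquad\mathcal G=\big\{\Pi(D>r)\le\tfrac12,\ 2r\Lambda\le1\big\}.$$
By (8),
$$\Pi(D>r)\le r^{-6}\Pi(D^6)=\mathcal O(\delta^{3/4}/k).\tag{12}$$
By (10), $r\Lambda=\mathcal O(\delta^{1/2}k^{-1/3})$. Hence
$$\mathbf 1_{\mathcal G^c}\le2\Pi(D>r)+(2r\Lambda)^3=\mathcal O(\delta^{3/4}/k).$$
Both predictors are $\mathcal O(1)$, so $(\tilde f_k-f_k^*)\mathbf 1_{\mathcal G^c}=\mathcal O(\delta^{3/4}/k)$.

On $\mathcal A_k\cap\mathcal G$ we have $B=\{D\le r\}$ and $\Pi(B)\ge1/2$. Let $\Pi_B$ be $\Pi$ conditioned on $B$, and let $\tilde\Pi$ be the probability measure proportional to $e^g\Pi_B$. Then
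$$\tilde f_k-f_k^*=\tilde\Pi(\tilde\mu_k-\mu_k)+\frac{\operatorname{Cov}_{\Pi_B}(e^g,\mu_k)}{\Pi_B(e^g)}+\big(\Pi_B(\mu_k)-\Pi(\mu_k)\big).$$
The first term is controlled by (11). The third has norm at most $2\Pi(D>r)\sup_\Theta\|\mu_k\|$ and is controlled by (12).

For the second term, write the covariance as
$$\frac12\iint\big(e^{g(\theta)}-e^{g(\theta')}\big)\big(\mu_k(\theta)-\mu_k(\theta')\big)\,d\Pi_B(\theta)\,d\Pi_B(\theta').$$
Since $\operatorname{dist}(\theta,\theta')\le D(\theta)+D(\theta')$, its norm is at most $2e^{\sup_Bg}\Lambda\|\mu_k\|_*\Pi_B(D^2)$. The oscillation of $g$ on $B$ is at most $2r\Lambda\le1$, so $\Pi_B(e^g)\ge e^{\sup_Bg-1}$. The second term therefore has norm at most
$$4e\,\Lambda\,\|\mu_k\|_*\,\Pi(D^2)=\mathcal O(\delta^{5/8}/k).$$
Combining these bounds gives
$$(\tilde f_k-f_k^*)\mathbf 1_{\mathcal A_k}=\mathcal O(\delta^{1/2}/k).\tag{13}$$

### Stage 4: The meta-trained readout

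Both $\tilde f_k$ and $\mathcal A_k$ are determined by $h_k$. Hence
$$(\hat f_k-\tilde f_k)\mathbf 1_{\mathcal A_k}=\mathbb E\big[(f_k^*-\tilde f_k)\mathbf 1_{\mathcal A_k}\mid h_k\big].$$
Conditional expectation contracts $L^p$, so (13) also holds with $\hat f_k$ in place of $\tilde f_k$.

If every task is minimal, compactness gives $\Theta=\Theta_\tau$ for some $\tau>0$. Then $\mathcal A_k$ always holds, and (a) follows.

For (b), fix $\epsilon>0$ and take $p>\max(1,1/\epsilon)$. The $p$-th moments of $k^{1-\epsilon}\|\hat f_k-f_k^*\|\mathbf 1_{\mathcal A_k}$ are summable. These variables therefore tend to zero almost surely, simultaneously for all rational $\tau>0$.

By (3) and the Borel–Cantelli lemma, $\hat\gamma_k\to\gamma(\theta_0)$ almost surely. Also $r\to0$. So $\mathcal A_k$ holds for all large $k$ whenever $\tau<\sigma(\theta_0)$. Since $\sigma(\theta_0)>0$ almost surely, the convergence in (b) holds under the joint law. Fubini's theorem, applied along a sequence $\epsilon\downarrow0$, gives it for almost every task. ∎

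### Stage 5: Finitely many training tasks

Here $\Theta=\Theta_\tau$. Take an $\eta$-net of $\Theta$ for $\operatorname{dist}$, with $\eta=\delta k^{-5/2}$ and size $M\lesssim\eta^{-(2d+1)m^2}$. For a probability vector $\nu$ on the net, let $f^\nu$ be the readout (9) with prior $\nu$. These readouts form the class in Corollary 1.

The variable
$$\Xi=1+\|x_{k+1}\|+\sup_\Theta\|\mu_k\|+\sup_\Theta\|\tilde\mu_k\|$$
is $\mathcal O(1)$ under every task. Its square bounds the loss of every $f^\nu$ and of $f_k^*$.

*Approximation.* Let $\nu$ be the image of $\pi$ under rounding to the net. For densities $p,p'$, the Cauchy–Schwarz inequality gives
$$\Big|\int\phi\,(p-p')\Big|\le\|\sqrt p-\sqrt{p'}\|_2\Big(2\int\phi^2(p+p')\Big)^{1/2}.$$
By (2), changing the prior from $\pi$ to $\nu$ changes the risk of each of the two fixed functions $f^\nu$ and $f_k^*$ by $\lesssim\sqrt k\,\eta=\delta/k^2$. By (13) applied to $\nu$, the $\nu$-risk of $f^\nu$ exceeds that of any predictor by $\lesssim\delta/k^2$. Hence $\Delta_k(f^\nu)\lesssim\delta/k^2$ under $\pi$.

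*Estimation.* We use two results from [23].

- A class with VC-subgraph index $v$ and envelope $\Xi$ has log-covering number $O(v\log(2/\epsilon))$ at radius $\epsilon\|\Xi\|_{L^2(\mathbb Q)}$, uniformly over probability measures $\mathbb Q$ and $0<\epsilon<1$ (Theorem 2.6.7).
- For a measurable class with this entropy bound, the expected supremum of the deviation of an $N$-sample mean is $O(\sqrt{v/N})$ times the $L^2$ norm of the envelope (Theorem 2.14.1).

Each coordinate of $f^\nu$ has the form $\langle\nu,\alpha\rangle/\langle\nu,\alpha'\rangle$, where $\alpha$ and $\alpha'\ge0$ are functions of the data. The numerator vanishes whenever the denominator does. The subgraph is
$$\{\langle\nu,\alpha-y\alpha'\rangle>0\}\cup\{\langle\nu,\alpha'\rangle\le0,\ y<0\}.$$
It is a fixed Boolean combination of two linear threshold conditions in $\nu$, so the VC index is $O(M)$.

The losses of $f^\nu$ and $f^{\nu'}$ differ by at most $2\Xi\|f^\nu-f^{\nu'}\|$. Apply the first result to each coordinate under the measure proportional to $\Xi^2d\mathbb Q$. This gives entropy $\lesssim M\log(2/\epsilon)$ for the loss class with envelope $\Xi^2$. The class is pointwise measurable, since each $\nu$ is a limit of rational probability vectors with the same support.

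By the second result, the expected uniform deviation of the empirical risk is $\lesssim\sqrt{M/N}$. A $1/N$-minimizer exceeds the best risk in the class by at most twice the uniform deviation plus $1/N$. This proves Corollary 1. ∎

## Appendix A.3: Complete Proof of Theorem 2 (Lower Bounds)

### The Task Family

The process $x_t^\circ-\frac12x_{t-1}^\circ$ has variance $1+\beta^2$, lag-one covariance $-\beta$, and zero covariance at higher lags. It therefore equals $e_t-\beta e_{t-1}$ with innovations of unit variance. So (6) holds with
$$F=\beta,\qquad K=\tfrac12-\beta,\qquad H=S=1,\qquad V=\tfrac43\big(\tfrac12-\beta\big)^2 .$$

The map $\beta\mapsto\gamma$ is smooth, and $\beta=\frac12-\Phi_1$ is Lipschitz in $\gamma$ by Appendix A.1. Thus $\operatorname{dist}$ is equivalent to the usual distance on $I$.

Write $\beta_0$ for the true parameter. The geometric series defining $s_k$ gives $\|s_k\|_{C^2(I)}=\mathcal O(1)$. From (3), (6) and (8), for $j=1,2,3$,
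$$\Pi(|\beta-\beta_0|^j)=\mathcal O(k^{-j/2}),\qquad f_k^*=\Pi(s_k)+\mathcal O(4^{-k})=s_k(\beta_0)+\mathcal O(k^{-1/2}).\tag{14}$$

Given $\beta_0$ and the latent path, the observations are independent, with $x_t\sim\mathcal N(z_t,2\beta_0)$. For a block of $q$ consecutive times, let $u\in\mathbb R^q$ list its observations. Let $\mathcal Z$ be the event that $|z_t|\le1$ throughout the block.

For the final block, ordered as $u_i=x_{k-i}$ for $0\le i<q$, a one-layer model and the filter satisfy
$$h_k=\mathsf A(u)h_{k-q}+\mathsf B(u),\qquad s_k(\beta)=\beta^qs_{k-q}(\beta)+\lambda_\beta(u),\tag{15}$$
where $\lambda_\beta(u)=(\frac12-\beta)\sum_{i<q}\beta^iu_i$. The maps $\mathsf A$ and $\mathsf B$ are sums of products of gates and inputs.

### Part 1: Linear Readouts

Take $q=n+3$, and let $\kappa$ denote absolute constants. Fix the observations before the final block. By (15), the function $u\mapsto f-\beta_0^qs_{k-q}(\beta_0)$ lies in the span of $n+2$ fixed functions of $u$. Let $\mathcal V$ consist of the members of this span that are square integrable for the uniform probability on $[-1,1]^q$.

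Since $\dim\mathcal V<q$, some unit vector $\alpha$ has $\langle\alpha,u\rangle\perp\mathcal V$. Projection onto this function gives
$$\inf_{\phi\in\mathcal V}\|\lambda_\beta-\phi\|_{L^2}^2\ge\tfrac13\big(\tfrac12-\beta\big)^2\Big(\sum_{i<q}\alpha_i\beta^i\Big)^2 .$$
The orthonormal Legendre polynomials of $I$ of degree below $q$ have coefficient vectors of norm at most $e^{\kappa q}$. Expanding in this basis shows that $\int_I(\sum_i\alpha_i\beta^i)^2\,d\beta\ge e^{-\kappa q}$.

For every $\beta_0$, the Gaussian transition densities give $\mathbb P(\mathcal Z\mid\beta_0)\ge e^{-\kappa q}$. On $\mathcal Z$, the density of $u$ given $\beta_0$, the latent path and the earlier observations is at least $e^{-\kappa q}$ on the cube.

Multiplying these bounds gives $\|f-s_k(\beta_0)\|_{L^2}\ge e^{-\kappa n}$. Together with (14), this proves (a).

### Part 2: Blocks That the Model Cannot Distinguish

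*Claim.* Let $T:\mathbb R^q\to\mathbb R^{q-1}$ be piecewise smooth. There are a closed ball $U$ and a $C^1$ diffeomorphism $\iota$, defined near $U$, such that $T(\iota(u))=T(u)$ and $\iota(u)\ne u$ for all $u\in U$.

By Baire's theorem, $T$ is $C^1$ on a nonempty open set. Near a point where its rank is maximal within that set, the rank is constant and less than $q$. The constant rank theorem gives a chart in which $T$ does not depend on the last coordinate. A small translation in that coordinate defines $\iota$ and proves the claim.

Let $\mathcal E=\mathcal Z\cap\{u\in U\}$, an event of positive probability. On $\mathcal E$, let $x'$ be the sequence obtained from $x$ by replacing the block $u$ with $\iota(u)$.

Condition on $\beta_0$, the latent path and the observations outside the block. On $\mathcal Z$, the density of $u$ lies between two positive constants on $U\cup\iota(U)$. The Jacobian of $\iota$ is bounded away from zero on $U$. A change of variables therefore gives, for every measurable $\phi\ge0$,
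$$\mathbb E[\phi(\beta_0,x')\mathbf 1_{\mathcal E}]\le\kappa_T\,\mathbb E\,\phi(\beta_0,x),$$
where $\kappa_T$ does not depend on $k$.

Put $\psi(y)=\min(1,|y|)$, which is subadditive. If $f(x')=f(x)$ on $\mathcal E$, then for every target $Y(\beta_0,x)$ and every $a>0$,
$$\mathbb E\Big[\psi\big(a(Y(\beta_0,x')-Y(\beta_0,x))\big)\mathbf 1_{\mathcal E}\Big]\le(1+\kappa_T)\,\mathbb E\,\psi\big(a(f-Y)\big).\tag{16}$$

### Part 3: One Layer with Any Readout

Use the final block with $q=n^2+n+2$ and $T(u)=(\mathsf A(u),\mathsf B(u),u_0)$. By (15), the sequences $x$ and $x'$ give the same final state and input, and hence the same prediction.

Apply (16) with $a=1$ and $Y=s_k(\beta_0)$. Its left side is
$$\mathbb E\big[\psi\big(\lambda_{\beta_0}(\iota(u)-u)\big)\mathbf 1_{\mathcal E}\big].$$
By stationarity, this does not depend on $k$. It is positive because $\beta\mapsto\lambda_\beta(\iota(u)-u)$ is a nonzero polynomial for each $u\in U$, and $(\beta_0,u)$ has a joint density. With (14), this proves (b).

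### Part 4: Any Recurrent Model

Use the first block $u=(x_1,\dots,x_q)$, with $q=n+1$ and $T(u)=h_q$. Then $f_k(x')=f_k(x)$ on $\mathcal E$ for every $k>q$. By (16) with $a=k$ and $Y=f_k^*$, it suffices to find $\epsilon_0>0$ such that
$$\liminf_{k\to\infty}\mathbb P\big(\mathcal E,\ k|f_k^*(x')-f_k^*(x)|\ge\epsilon_0\big)>0.\tag{17}$$

We work on $\mathcal E$. The difference $\xi=x'-x$ is bounded, nonzero, and supported on the first $q$ times. Square brackets indicate the sequence to which the linear maps $s_t,\varepsilon_t,b_k$ are applied. By (6), the change in log-likelihood is
$$g_k(\beta)=-\sum_{t\le k}\varepsilon_t[\xi]\Big(\varepsilon_t[x]+\tfrac12\varepsilon_t[\xi]\Big)+P_kb_k[\xi]\Big(b_k[x]+\tfrac12b_k[\xi]\Big).$$

For $t>q$ we have $\varepsilon_t[\xi]=-\beta^{t-1-q}s_q[\xi]$. Also $\|\varepsilon_t[x]\|_{C^2(I)}=\mathcal O(1)$. All the series above thus have geometrically decaying terms, and $g_k$ converges almost surely in $C^2(I)$ to a limit $g_\infty$.

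The posterior given $x'$ is proportional to $e^{g_k}\Pi$. Both oracle predictions equal $s_k[x]+O_P(4^{-k})$, uniformly in $\beta$. Hence
$$f_k^*(x')-f_k^*(x)=\frac{\operatorname{Cov}_\Pi(e^{g_k},s_k)}{\Pi(e^{g_k})}+O_P(4^{-k}).$$

For $\phi_1,\phi_2\in C^2(I)$, Taylor's theorem in the double-integral formula for the covariance gives
$$\big|\operatorname{Cov}_\Pi(\phi_1,\phi_2)-\phi_1'(\beta_0)\phi_2'(\beta_0)\operatorname{Var}_\Pi(\beta)\big|\lesssim\|\phi_1\|_{C^2}\|\phi_2\|_{C^2}\,\Pi(|\beta-\beta_0|^3).$$
By (14), the error is $O_P(k^{-3/2})$, and $\Pi(e^{g_k})=e^{g_k(\beta_0)}+O_P(k^{-1/2})$. Therefore
$$k\big(f_k^*(x')-f_k^*(x)\big)=g_\infty'(\beta_0)\cdot s_k'(\beta_0)\cdot k\operatorname{Var}_\Pi(\beta)+o_P(1).\tag{18}$$
We show that each of the three factors is unlikely to be small.

*The first factor.* The function $g_\infty$ is affine in $x_{q+2}$. Let $\mathbf e$ be the unit impulse at time $q+2$. Summing a geometric series gives
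$$b_\infty[\mathbf e]=\beta^{q+1}\frac{1-\beta/2}{1-\beta^2},\qquad-\sum_t\varepsilon_t[\xi]\varepsilon_t[\mathbf e]=\beta^{-q}s_q[\xi]\,b_\infty[\mathbf e].$$
So the coefficient of $x_{q+2}$ in $g_\infty$ is
$$\chi(\beta)=\frac{\beta(1-\beta/2)}{1-\beta^2}\Big(s_q[\xi]+\beta^qP_\infty b_\infty[\xi]\Big).$$

The functions $P_\infty$ and $b_\infty[\xi]$ are rational in $\beta$ and regular at zero. The polynomial $s_q[\xi]=(\frac12-\beta)\sum_{i\le q}\beta^{q-i}\xi_i$ vanishes at zero to order less than $q$. Thus $\chi$ is a nonzero rational function with $\chi(0)=0$, so it is not constant.

Since $(\beta_0,u)$ has a joint density, $\chi'(\beta_0)\ne0$ almost surely on $\mathcal E$. The observation $x_{q+2}$ has a density given $\beta_0$, the latent path and the other observations. It follows that $g_\infty'(\beta_0)\ne0$ almost surely on $\mathcal E$.

*The second factor.* The coefficient of $x_k$ in $s_k'(\beta_0)$ is $-1$. Under the same kind of conditioning, the density of $x_k$ is at most one. Hence $\mathbb P(|s_k'(\beta_0)|\le\epsilon)\le2\epsilon$.

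*The third factor.* Let $X=\sqrt k(\Pi(\beta)-\beta_0)$. For a Borel set $E$ and $h>0$,
$$|\mathbb P(X\in E+h)-\mathbb P(X\in E)|\lesssim h .$$
To see this, shift $\beta_0$ by $h/\sqrt k$ in the integral over the uniform prior. By (2), the law of the data changes by $\lesssim h$ in total variation. The endpoints of $I$ contribute $\lesssim h/\sqrt k$.

For $0<\epsilon<1$, apply this bound to $\lceil\epsilon^{-1/2}\rceil$ disjoint translates of $[-2\epsilon,2\epsilon]$, spaced $5\epsilon$ apart. Their probabilities sum to at most one, so $\mathbb P(|X|\le2\epsilon)\lesssim\sqrt\epsilon$. Chebyshev's inequality under the posterior then gives
$$\mathbb P\big(k\operatorname{Var}_\Pi(\beta)\le\epsilon^2\big)\le\tfrac43\,\mathbb P(|X|\le2\epsilon)\lesssim\sqrt\epsilon ,$$
uniformly in $k$.

### Conclusion

Choose $\epsilon$ small enough. For every $k>q$, with probability at least $\mathbb P(\mathcal E)/2$, the event $\mathcal E$ holds and the three factors in (18) exceed $\epsilon$, $\epsilon$ and $\epsilon^2$ in absolute value. This gives (17) with $\epsilon_0=\epsilon^4/2$, and hence the first assertion of (c). The second follows from
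$$k^2\Delta_k(f_k)\ge\big(\mathbb E\,\psi(k(f_k-f_k^*))\big)^2 .\qquad∎$$
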